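\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\title{On the convexity of the spectral radius in periodic impulse control of cooperative systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
If the system $\dot x=Ax$ is reset by a positive diagonal matrix $D$ every $\tau$ units of time, its stability is decided by the spectral radius of $D\e^{\tau A}$. Patel and De Leenheer proved that this radius is convex in $\tau$ when $A$ is diagonally symmetrizable, and asked for weaker conditions. We show that for every cooperative $A$ with diagonal entries at least $-q$, it is convex on $[0,1/(4q)]$. The length of this interval is optimal up to a universal factor. Convexity holds for all $\tau\geq0$ if $A$ is non-negative, and under two explicit conditions that allow a negative diagonal. For irreducible cooperative matrices we also determine the role of symmetrizability. It is equivalent to log-convexity on $[0,\infty)$ for all $D$. In dimension at least three, convexity on $[0,\infty)$ for all $D$ survives every small cooperative perturbation of such a symmetrizable matrix exactly when its largest eigenvalue is non-zero.

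\section*{Keywords}
Impulse control, spectral radius, cooperative matrices, convexity, variance bounds

\section{Introduction}
This paper proves that the spectral radius $r(D\e^{\tau A})$ is a convex function of $\tau$, on an explicit interval, for every cooperative matrix $A$ and every positive diagonal matrix $D$. The interval depends only on the most negative diagonal entry of $A$, and it is the whole half-line if there is no such entry. In periodic impulse control $\tau$ is the time between interventions, and convexity is the property that leads to a single stability threshold and a single best period.

The closest earlier result is Theorem 1 of Patel and De Leenheer \cite{PD}. They proved convexity on $[0,\infty)$ for diagonally symmetrizable $A$, and strong convexity on bounded intervals if $A$ is also non-singular. They noted that triangular matrices give convexity too, and posed the problem of finding weaker or different hypotheses. Their proof uses the Rayleigh quotient, so it needs symmetry.

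The classical results that need no symmetry concern other parameters. Kingman \cite{kingman} showed that the spectral radius of a matrix with log-convex entries is log-convex. For non-negative $A$ this makes $\log r(D\e^{\tau A})$ convex in $\log\tau$, which does not by itself give convexity in $\tau$. Cohen \cite{cohen} and Friedland \cite{friedland} treated the dependence on a diagonal summand or factor. Altenberg \cite{alt10} deduced from Cohen's theorem that the dominant eigenvalue of $V+\tau A$ is convex in $\tau$ for diagonal $V$ and cooperative $A$, which is the analogous statement for continuously applied control. Pulsed control is more delicate. Cohen, Friedland, Kato and Kelly \cite{CFKK} conjectured that $r(\e^{tA}\e^{tV})$ is log-convex in $t$ for non-negative $A$, and Lieb \cite{lieb} disproved this in dimension three and higher. Finally, a theorem of Karlin \cite[Theorem 5.1]{karlin}, extended in \cite{alt13}, implies that $r(D\e^{\tau A})$ is non-increasing when $A$ generates a reversible Markov chain. Theorem \ref{rigid} below contains the converse for irreducible chains.

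There is a practical reason to go beyond symmetrizable matrices. The helminth model of \cite{PD} has two classes, adults and larvae. If eggs are counted as a third class, individuals move around a directed cycle, and no choice of positive rates makes the matrix symmetrizable. Even for a symmetrizable model with three or more classes, an arbitrarily small change in the matrix can destroy the hypothesis.

Section \ref{setting} fixes notation and states a variance inequality, which takes the place of the Rayleigh quotient and is proved in the Appendix. Section \ref{results} contains the convexity theorems, the converse and the perturbation result. Section \ref{implications} draws the consequences for control, Section \ref{examples} treats a three-stage life cycle, and Section \ref{discussion} lists what remains open.

\section{Setting}\label{setting}
\subsection{Model}
Following \cite{PD}, we consider
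\[
\dot x=Ax\quad(t\neq n\tau),\qquad x(n\tau^+)=Dx(n\tau^-),\qquad n=0,1,2,\dots,
\]
where $A$ is a real $N\times N$ matrix and $D$ belongs to the set $\mathcal D$ of diagonal matrices with positive diagonal entries. The states just after consecutive interventions are related by the matrix $D\e^{\tau A}$. Hence zero is asymptotically stable if and only if $r(D\e^{\tau A})<1$. We write $d_{\min}$ and $d_{\max}$ for the smallest and largest diagonal entries of $D$.

\subsection{Definitions and Preliminaries}
\begin{defi}
A real matrix $A$ is cooperative if $A_{ij}\geq0$ for all $i\neq j$. It is diagonally symmetrizable if $T^{-1}AT$ is symmetric for some real invertible diagonal $T$. It is period-convex if $\tau\mapsto r(D\e^{\tau A})$ is convex on $[0,\infty)$ for every $D\in\mathcal D$.
\end{defi}

Symmetry of $T^{-1}AT$ depends only on $T^2$, so we may take $T\in\mathcal D$. It forces $A_{12}A_{23}A_{31}=A_{13}A_{32}A_{21}$ when $N\geq 3$. We denote by $s(A)$ the largest real part of an eigenvalue of $A$, and set
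\[
q(A)=\max\{0,-A_{11},\dots,-A_{NN}\},\qquad x_+=\max\{x,0\}.
\]
In a population model $q(A)$ is the largest net rate of loss from a class.

If $A$ is cooperative, then $\e^{\tau A}\geq0$ entrywise, and monotonicity of the spectral radius gives
\begin{equation}\label{sandwich}
d_{\min}\e^{\tau s(A)}\leq r(D\e^{\tau A})\leq d_{\max}\e^{\tau s(A)}.
\end{equation}
If $A$ is also irreducible, then $\e^{\tau A}$ has positive entries for $\tau>0$. By the Perron--Frobenius theorem $r(D\e^{\tau A})$ is then a simple eigenvalue, so it is analytic in $\tau>0$.

After a permutation, any real $A$ is block triangular with irreducible diagonal blocks $A_\ell$, where blocks of size one count as irreducible. Then $r(D\e^{\tau A})=\max_\ell r(D_\ell\e^{\tau A_\ell})$. Convexity is preserved by maxima and by pointwise limits, and we may let $D$ tend to zero outside one block. Therefore $A$ is period-convex if and only if each $A_\ell$ is. The same holds for log-convexity for all $D$.

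Our main tool concerns the following random sequence. Given $\lambda_1,\dots,\lambda_L>0$, let $t_0,\dots,t_L\in(0,1)$ and $n_1,\dots,n_L\in\{0,1,2,\dots\}$ have joint density, with respect to Lebesgue and counting measure, proportional to
\begin{equation}\label{chain}
\prod_{i=1}^L\e^{-\lambda_in_i}\,\one\{n_i+t_i>t_{i-1}\}.
\end{equation}
One may think of an individual passing through $L$ stages, with time measured in periods. It meets $n_i$ interventions during stage $i$ and leaves that stage at phase $t_i$.

\begin{prop}\label{variance}
Let $Y=n_1+\dots+n_L$. Assume that either $X\geq0$ and $\kappa=1/4$, or $X\geq13/4$ and $\kappa=0$. Then
\[
\Var Y\geq 2X\,\E Y-L(X^2+\kappa)-2X-2 .
\]
\end{prop}

The bound does not involve the $\lambda_i$, and it is affine in $\E Y$. It therefore passes to mixtures of the laws (\ref{chain}).

\section{Main Results}\label{results}
We start with the result that applies to every cooperative matrix.

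\begin{theorem}\label{main}
Assume that
\begin{enumerate}
\item $D\in\mathcal D$, and
\item $A$ is a cooperative $N\times N$ matrix, and $q=q(A)$.
\end{enumerate}
Then $\tau\mapsto r(D\e^{\tau A})$ is convex on $[0,1/(4q)]$ if $q>0$, and on $[0,\infty)$ if $q=0$. In particular, every non-negative matrix is period-convex.

If moreover $A$ is irreducible and $s(A)\neq0$, then this map is strictly convex on every interval on which it is convex.
\end{theorem}

Write $A=B-qI$ with $B\geq0$, and set
\[
G(\tau)=\log r(D\e^{\tau B}),\qquad m=\tau G'(\tau).
\]
Since $r(D\e^{\tau A})=\e^{G(\tau)-q\tau}$, we have, wherever $G$ is smooth,
\begin{equation}\label{second}
\frac{\tau^2}{r(D\e^{\tau A})}\,\frac{d^2}{d\tau^2}r(D\e^{\tau A})=\tau^2G''+(m-q\tau)^2 .
\end{equation}
For a scalar $D$ the function $G$ is affine, and (\ref{second}) is non-negative. In general $G''$ can be negative. The last term of (\ref{second}) gives no help near a critical point of the spectral radius, so there we need $G''\geq0$ with no error term. The next lemma provides this for $m\leq1/4$.

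\begin{lemma}\label{key}
If $B$ has positive entries and $D\in\mathcal D$, then for all $\tau>0$,
\[
\tau^2G''\geq-m\qquad\text{and}\qquad\tau^2G''\geq-\left(m-\tfrac14\right)_+^2 .
\]
\end{lemma}

\begin{proof}
Let $y$ and $v$ be positive left and right Perron vectors of $D\e^{\tau B}$. Then
\begin{equation}\label{derivative}
G'=\frac{y^TDB\e^{\tau B}v}{y^TD\e^{\tau B}v}>0 .
\end{equation}
Together with (\ref{sandwich}), this shows that $G$ maps $(0,\infty)$ onto $(\log d_{\max},\infty)$ and has a smooth inverse $\tau(g)$. Put $h(g)=-\log\tau(g)$ and $M=-h'(g)$. Differentiation gives $M=1/m$ and $h''=(m+\tau^2G'')/m^3$, that is,
\begin{equation}\label{convert}
\tau^2G''=m^3(h''-M^2).
\end{equation}
\begin{itemize}
\item We first express $h$ through the laws (\ref{chain}). Fix $g>\log d_{\max}$ and $\tau=\tau(g)$. For $x,t\in(0,1)$ let
\[
K_j(x,t)=\sum_{n\geq0}(D_{jj}\e^{-g})^n\,\one\{n+t>x\}=\frac1{\e^g/D_{jj}-1}+\one\{t>x\},
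\]
and define
\[
Z_L(g)=\sum_{j_1,\dots,j_L}B_{j_1j_2}\cdots B_{j_{L-1}j_L}\int_{(0,1)^{L+1}}\prod_{i=1}^LK_{j_i}(t_{i-1},t_i)\,dt_0\cdots dt_L .
\]
The positive function $\varphi(t)=\e^{(1-t)\tau B}v$ satisfies $\varphi'=-\tau B\varphi$ and $\varphi_j(0)=(\e^g/D_{jj})\varphi_j(1)$. Thus
\[
\varphi_j(x)=\varphi_j(1)+\tau\int_x^1(B\varphi)_j,\qquad \tau\int_0^1(B\varphi)_j=(\e^g/D_{jj}-1)\varphi_j(1),
\]
and consequently
\[
\varphi_j(x)=\tau\int_0^1K_j(x,t)(B\varphi)_j(t)\,dt .
\]
This is a periodic next-generation equation of the kind used in \cite{bacaer}. Iterate it $L$ times, sum over $j$ and integrate over $x$. The entries of $B\varphi$ lie between two positive constants, so $\tau^LZ_L(g)$ lies between two positive constants independent of $L$. Hence $h_L:=L^{-1}\log Z_L$ converges pointwise to $h$.

\item Next we bound $h''$. Expand each $K_j$ into its series and divide by $Z_L(g)$. This defines a probability law for the $j_i$, $n_i$ and $t_i$, in whose unnormalized density $g$ occurs only through the factor $\e^{-gY}$. So $Lh_L'=-\E Y$ and $Lh_L''=\Var Y$. Conditionally on $j_1,\dots,j_L$, the law is (\ref{chain}) with $\lambda_i=g-\log D_{j_ij_i}$. The variance is at least the mean of the conditional variance, so for $(X,\kappa)$ as in Proposition \ref{variance},
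\[
h_L''+2Xh_L'+X^2+\kappa\geq-(2X+2)/L .
\]
The $h_L$ are convex, so they converge to $h$ locally uniformly, and $h''\geq0$. The displayed inequality passes to the limit in the sense of distributions. Since $h$ is smooth, we obtain at every point, and for every admissible $(X,\kappa)$,
\[
h''-M^2\geq-(X-M)^2-\kappa .
\]
Take $(X,\kappa)=(M,\frac14)$ and $(X,\kappa)=(\max\{M,\frac{13}4\},0)$. With $h''\geq0$ and (\ref{convert}), this gives
\[
\tau^2G''\geq-\Phi(m)^2,\qquad \Phi(m)=\sqrt m\,\min\left\{1,\ \tfrac m2,\ \left(\tfrac{13}4m-1\right)_+\right\}.
\]

\item Clearly $\Phi(m)^2\leq m$. It remains to check that $\Phi(m)\leq(m-\frac14)_+$. For $m\leq\frac4{13}$ we have $\Phi(m)=0$. On $[\frac4{13},\frac4{11}]$ we bound $\Phi$ by $\frac{13}4m^{3/2}-m^{1/2}$, and on $[\frac4{11},2]$ by $\frac12m^{3/2}$. Both bounds are convex, so it suffices to compare them with $m-\frac14$ at the endpoints. At $\frac4{13}$ the first bound is zero. At $\frac4{11}$ both equal $\frac2{11}\sqrt{4/11}$, which is less than $\frac2{11}\cdot\frac58=\frac4{11}-\frac14$. At $2$ the second equals $\sqrt2<\frac74$. Finally, $\sqrt m\leq m-\frac14$ for $m\geq2$.\qedhere
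\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Add $\epsilon>0$ to every entry of $B=A+qI$, keeping the number $q$ fixed. For the perturbed matrix, Lemma \ref{key} shows that (\ref{second}) is non-negative whenever $\tau>0$ and $q\tau\leq\frac14$. Continuity extends convexity to $\tau=0$, and letting $\epsilon\to0$ proves the first claim.

Now let $A$ be irreducible. A convex function which is not strictly convex is affine on some interval. By analyticity $r(D\e^{\tau A})$ would then be affine on $(0,\infty)$. If $s(A)\neq0$, this contradicts (\ref{sandwich}).
\end{proof}

\noindent{\bf Remark.} The constant $1/4$ cannot be replaced by any number greater than $5\pi/(3\sqrt3)\approx3.02$. Let $A=q(C-I)$, where $C$ is a cyclic permutation matrix of size three, and let $D=\diag(1,\epsilon,\epsilon)$. With $t=q\tau$,
\[
\lim_{\epsilon\to0}r(D\e^{\tau A})=(\e^{\tau A})_{11}=\tfrac13+\tfrac23\e^{-3t/2}\cos\left(\tfrac{\sqrt3}2t\right).
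\]
The second derivative in $t$ is $2\e^{-3t/2}\cos(\frac{\sqrt3}2t-\frac\pi3)$, which turns negative at $t=5\pi/(3\sqrt3)$. So convexity on any longer interval fails for small $\epsilon$. Cooperativity cannot be dropped either: for the generator of plane rotations, which is the counterexample in \cite{PD}, we have $q=0$ and the corresponding limit is $|\cos\tau|$.

\medskip
When $q>0$, convexity still extends to all periods if the rates in $B$ are fast enough, or slow enough, compared with $q$.

\begin{theorem}\label{global}
Let $A$ be cooperative, $q=q(A)>0$ and $B=A+qI$. Assume that either
\begin{enumerate}
\item for each $i$ there is an integer $k\geq1$ with $(B^k)_{ii}\geq\big((2k+8)q\big)^k$, or
\item $r(B)\leq q/6$.
\end{enumerate}
Then $A$ is period-convex.
\end{theorem}

The first condition holds if every class lies on a directed cycle, of some length $k$, whose rates have geometric mean at least $(2k+8)q$.

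\begin{proof}
As before, we add a small $\epsilon>0$ to all entries of $B$, keep $q$ fixed, and let $\epsilon\to0$ at the end. This preserves the first condition. In the second case we still have $\e\,r(B)\leq q/2$. Put $\theta=q\tau$. By Lemma \ref{key}, we only need to show that (\ref{second}) is non-negative for $\theta\geq\frac14$.
\begin{itemize}
\item Assume the first condition. Fix $i$ and $j$, take the $k$ belonging to $i$, and put $\gamma=(2k+8)q$. The numbers $p_n=\tau^n(B^n)_{ij}/\big(n!\,(\e^{\tau B})_{ij}\big)$ form a probability distribution with mean $m_{ij}=\tau(B\e^{\tau B})_{ij}/(\e^{\tau B})_{ij}$. Since $(B^{n+k})_{ij}\geq\gamma^k(B^n)_{ij}$, the arithmetic-geometric mean inequality and Jensen's inequality give
\[
1\geq\sum_{n\geq0}p_{n+k}\geq\sum_{n\geq0}\frac{p_n(\gamma\tau)^k}{(n+1)\cdots(n+k)}\geq\left(\frac{\gamma\tau}{m_{ij}+(k+1)/2}\right)^k .
\]
So $m_{ij}\geq(2k+8)\theta-(k+1)/2\geq6\theta$. By (\ref{derivative}), $m$ is a weighted average of the $m_{ij}$, and thus $m\geq6\theta$. Then $(m-\theta)^2\geq m(m-2\theta)\geq4\theta m\geq m$, and the first bound in Lemma \ref{key} applies.

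\item Assume the second condition. Lemma \ref{key} gives $\tau m'=m+\tau^2G''\geq0$, so $m$ is non-decreasing in $\tau$. Also $\log d_{\max}\leq G(x)\leq\log d_{\max}+x\,r(B)$ for all $x\geq0$. Hence
\[
m(\tau)\leq\int_\tau^{\e\tau}m(x)\frac{dx}x=G(\e\tau)-G(\tau)\leq\e\tau\,r(B)\leq\theta/2 .
\]
Then $(m-\theta)^2\geq m^2$, and the second bound in Lemma \ref{key} applies.\qedhere
\end{itemize}
\end{proof}

Thus convexity holds for many matrices that are not symmetrizable. The next theorem identifies the stronger property that does require symmetrizability.

\begin{theorem}\label{rigid}
Assume that $A$ is real, that $s(A)$ is an algebraically simple eigenvalue whose left and right eigenvectors have no zero entries, and that all other eigenvalues have smaller real part. (This holds for every irreducible cooperative matrix.) Then the following are equivalent.
\begin{enumerate}
\item $A$ is diagonally symmetrizable.
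\item $\tau\mapsto\log r(D\e^{\tau A})$ is convex on $[0,\infty)$ for every $D\in\mathcal D$.
\item $A-s(A)I$ is period-convex.
\item $\tau\mapsto\e^{-\tau s(A)}r(D\e^{\tau A})$ is non-increasing on $[0,\infty)$ for every $D\in\mathcal D$.
\end{enumerate}
The implication from (1) to (2) holds for all real $A$.
\end{theorem}

\begin{proof}
If $S=T^{-1}AT$ is symmetric, then as in \cite{PD},
\begin{equation}\label{rayleigh}
r(D\e^{\tau A})=\max_{x^Tx=1}x^TD^{1/2}\e^{\tau S}D^{1/2}x .
\end{equation}
Each function under the maximum is a non-zero sum of exponentials with non-negative coefficients, and so it is log-convex. Hence (1) implies (2). Next, (2) implies (3) because log-convex functions are convex, and (3) implies (4) because a bounded convex function on $[0,\infty)$ is non-increasing.

Assume (4). After subtracting $s(A)I$ and applying a diagonal similarity, we have $A\one=0$, $\nu^TA=0$ and $\nu^T\one=1$, where $\one$ is the vector of ones and no $\nu_i$ is zero. Then $\e^{\tau A}=\one\nu^T+R$, where $R\one=0$ and $R\to0$ as $\tau\to\infty$. With $d=D\one$, the spectral radius tends to $|\nu^Td|$, and (4) gives
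\begin{equation}\label{above}
r(D\e^{\tau A})\geq|\nu^Td|\qquad\text{for all }\tau\geq0 .
\end{equation}
Take $\tau=0$ and let $d$ tend to the indicator vector of $\{i:\nu_i>0\}$. The positive $\nu_i$ then sum to at most one, so there are no negative ones. Thus $\langle f,g\rangle=\sum_i\nu_if_ig_i$ is an inner product, and $W=\one^\perp$ is invariant under $A$.
\begin{itemize}
\item We claim that for each $f\in W$,
\begin{equation}\label{accretive}
\langle f,\e^{\tau A}f\rangle\geq-o(\|\e^{\tau A}f\|)\qquad\text{as }\tau\to\infty .
\end{equation}
By scaling we may assume that $d=\one+f$ has positive entries, and we take $D=\diag(d)$. For large $\tau$, the matrix $D\e^{\tau A}=d\nu^T+DR$ has one real eigenvalue $\rho$ near $1$, and all others near $0$. By (\ref{above}), $\rho\geq1$. The characteristic equation reads $\nu^T(\rho I-DR)^{-1}d=1$. Expanding the inverse gives
\[
0\leq\rho^2-\rho=\nu^TDRd+\nu^TDR(\rho I-DR)^{-1}DRd .
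\]
Here $Rd=\e^{\tau A}f\in W$. So the first term on the right is $\langle f,\e^{\tau A}f\rangle$, and the second is $O(\|R\|\,\|\e^{\tau A}f\|)$. This proves (\ref{accretive}).

\item We show, by induction on the dimension, that each invariant subspace $U\neq\{0\}$ of $W$ has an orthogonal basis of real eigenvectors. Restrict $A$ to $U$. Let $\sigma$ be the largest real part of its eigenvalues, and let $k+1$ be the largest size of a Jordan block with that real part. With $P_\zeta$ denoting the spectral projections,
\[
\e^{\tau A}=\tau^k\e^{\sigma\tau}\big(E(\tau)+o(1)\big),\qquad E(\tau)=\frac1{k!}\sum_{\operatorname{Re}\zeta=\sigma}\e^{\tau(\zeta-\sigma)}(A-\zeta I)^kP_\zeta .
\]
The operators $E(\tau)$ are real and uniformly bounded, and $E(0)\neq0$. By (\ref{accretive}), $\liminf_{\tau\to\infty}\langle f,E(\tau)f\rangle\geq0$ for $f\in U$. This function of $\tau$ is almost periodic, so
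\begin{equation}\label{nonneg}
\langle f,E(\tau)f\rangle\geq0\qquad\text{for all }\tau\text{ and all }f\in U .
\end{equation}
If $E(0)g=0$, then $\langle f+tg,E(0)f\rangle\geq0$ for all real $t$. Hence the kernel of $E(0)$ is orthogonal to its range. If $k\geq1$, then $E(0)^2=0$, so the range would be orthogonal to itself. Therefore $k=0$.

If $\sigma+\mathrm i\omega$ were an eigenvalue with $\omega>0$, then the real operator $E(\pi/\omega)$ would have the eigenvalue $-1$, contrary to (\ref{nonneg}). So $E(0)=P_\sigma$. Its range consists of eigenvectors, and its kernel is the orthogonal complement of that range in $U$. The kernel is invariant and has smaller dimension, which completes the induction.
\end{itemize}
Taking $U=W$ shows that $A$ is self-adjoint, that is, $\nu_iA_{ij}=\nu_jA_{ji}$. So (1) holds with $T=\diag(\nu_i^{-1/2})$.
\end{proof}

The block decomposition of Section \ref{setting} now gives a classification.

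\begin{cor}
Let $A$ be cooperative. Then $r(D\e^{\tau A})$ is log-convex on $[0,\infty)$ for every $D\in\mathcal D$ if and only if every irreducible diagonal block of $A$ is diagonally symmetrizable.
\end{cor}

Finally, we decide when the convexity proved in \cite{PD} tolerates errors in a cooperative model. The neighborhood below does not depend on $D$.

\begin{theorem}\label{robust}
Assume that $N\geq3$ and that $A_0$ is irreducible, cooperative and diagonally symmetrizable. Then $A_0$ has a neighborhood in which every cooperative matrix is period-convex if and only if $s(A_0)\neq0$.
\end{theorem}

\begin{proof}
Suppose that $s(A_0)=0$. Arbitrarily near $A_0$ there are matrices $A$ with positive off-diagonal entries and $A_{12}A_{23}A_{31}\neq A_{13}A_{32}A_{21}$. Then $A-s(A)I$ is also near $A_0$, and it is not period-convex by Theorem \ref{rigid}.

Suppose that $s(A_0)\neq0$. By scaling, it suffices to consider $D$ in the compact set $\Delta$ of non-negative diagonal matrices with trace one. If $D\in\Delta$ and $P$ has positive entries, the non-zero eigenvalues of $DP$ are those of a positive principal submatrix. So $r(DP)$ is a positive, simple and strictly dominant eigenvalue, and it is a smooth function of $(D,P)$ near each such pair. We restrict $A$ to the cooperative matrices in a small compact neighborhood of $A_0$, so that $A$ is irreducible and $s(A)$ is bounded away from zero.
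\begin{itemize}
\item Since $q(A)$ is bounded, Theorem \ref{main} gives convexity on an interval $[0,\tau_0]$, with $\tau_0>0$ independent of $A$ and $D$.

\item Let $P(\tau)=\e^{\tau(A-s(A)I)}$. As $\tau\to\infty$, it tends to the Perron projection of $A$, which has positive entries, and $P',P''\to0$. These limits are uniform in $A$. Indeed, $P(\tau)$ minus its limit is a Cauchy integral over a fixed contour in the open left half-plane. Hence $\phi(\tau)=r(DP(\tau))$ stays above a positive constant for large $\tau$, and $\phi',\phi''\to0$, uniformly in $A$ and $D$. So there is a common $\tau_1>\tau_0$ such that for $\tau\geq\tau_1$,
\[
\e^{-\tau s(A)}\frac{d^2}{d\tau^2}r(D\e^{\tau A})=s(A)^2\phi+2s(A)\phi'+\phi''>0 .
\]

\item For $\tau\in[\tau_0,\tau_1]$, the second derivative is jointly continuous in $(A,D,\tau)$. By compactness, it suffices to show that it is positive when $A=A_0$, and then to shrink the neighborhood. Choose $T\in\mathcal D$ with $S=T^{-1}A_0T$ symmetric. Then $S$ is cooperative and irreducible, and (\ref{rayleigh}) holds on $\Delta$ by continuity. At a given $\tau$, choose a non-negative maximizer $x$, and put $y=D^{1/2}x$, which is not zero. The function $t\mapsto y^T\e^{tS}y$ touches the spectral radius from below at $t=\tau$, so
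\[
\frac{d^2}{d\tau^2}r(D\e^{\tau A_0})\geq(Sy)^T\e^{\tau S}(Sy).
\]
If $v$ is the positive Perron vector of $S$, then $v^TSy=s(A_0)v^Ty\neq0$. Thus $Sy\neq0$, and the right side is positive.
\end{itemize}
The second derivative is therefore non-negative on all of $(0,\infty)$.
\end{proof}

\section{Implications}\label{implications}
For unstable, non-singular, symmetrizable $A$, Theorem 2 of \cite{PD} gives a unique stability threshold and a unique optimal period, provided that a single class is least affected by the control and that this class is self-limiting. We obtain these conclusions for cooperative matrices that need not be symmetrizable, and we allow several least affected classes.

\begin{theorem}\label{control}
Assume that
\begin{enumerate}
\item $A$ is irreducible and cooperative, with $s(A)>0$;
\item $D\in\mathcal D$, $d_{\max}\leq1$, and the principal submatrix $A_J$ on $J=\{i:D_{ii}=d_{\max}\}$ satisfies $s(A_J)<0$;
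\item either $A$ is period-convex (for instance by Theorem \ref{global} or \ref{robust}), or $s(A)\geq4q(A)\log(1/d_{\min})$.
\end{enumerate}
Then there is a $\tau_s>0$ such that $r(D\e^{\tau A})$ is less than $1$ on $(0,\tau_s)$, equal to $1$ at $\tau_s$, and greater than $1$ on $(\tau_s,\infty)$. Moreover, $r(D\e^{\tau A})$ has exactly one minimizer $\tau_m$ on $[0,\infty)$, and $0<\tau_m<\tau_s$.
\end{theorem}

\begin{proof}
Write $\rho(\tau)=r(D\e^{\tau A})$. Since $s(A_J)\neq s(A)$, the matrix $D$ is not scalar, so $\bar\tau=\log(1/d_{\min})/s(A)$ is positive. By (\ref{sandwich}), $\rho(\bar\tau)\geq1$ and $\rho>1$ on $(\bar\tau,\infty)$. By the third assumption and Theorem \ref{main}, $\rho$ is strictly convex on $[0,\bar\tau]$.

We have $D\e^{\tau A}=D+\tau DA+O(\tau^2)$. First-order perturbation of a semisimple eigenvalue \cite[Section II.2.3]{kato} shows that the eigenvalues near $d_{\max}$ are $d_{\max}(1+\tau\zeta)+o(\tau)$, where $\zeta$ runs through the eigenvalues of $A_J$. Hence $\rho(\tau)=d_{\max}(1+\tau s(A_J))+o(\tau)$, and $\rho(\tau)<\rho(0)\leq1$ for small $\tau>0$.

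It follows that $\rho(\tau_s)=1$ for some $\tau_s\in(0,\bar\tau]$. Strict convexity gives $\rho<1$ on $(0,\tau_s)$ and $\rho>1$ on $(\tau_s,\bar\tau]$. The minimum is therefore attained in $(0,\tau_s)$, and strict convexity makes the minimizer unique.
\end{proof}

\section{Examples}\label{examples}
Consider a parasite with adults, eggs and infective larvae, and a drug that acts on adults only:
\[
A=\begin{pmatrix}-a_1&0&b_3\\ b_1&-a_2&0\\ 0&b_2&-a_3\end{pmatrix},\qquad D=\diag(d,1,1),\qquad 0<d<1 .
\]
The $a_i>0$ are rates of loss, and $b_1,b_2,b_3>0$ are the rates of egg laying, hatching and uptake. This matrix is irreducible and never diagonally symmetrizable.

Put $q=\max_ia_i$ and $\gamma=(b_1b_2b_3)^{1/3}$. Theorem \ref{main} gives convexity for periods up to a quarter of the shortest mean stage duration, whatever the $b_i$ are. Every diagonal entry of $(A+qI)^3$ is at least $\gamma^3$, so Theorem \ref{global} gives convexity for all periods and all diagonal controls when $\gamma\geq14q$. Some condition on the rates is needed. If $b_1b_2b_3=a_1a_2a_3$, then $s(A)=0$, and Theorem \ref{rigid} shows that convexity fails for some control in $\mathcal D$.

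The characteristic equation $\prod_i(z+a_i)=\gamma^3$ gives $s(A)\geq\gamma-q$. The submatrix of the untreated classes has eigenvalues $-a_2$ and $-a_3$. Hence Theorem \ref{control} provides a unique threshold and a unique optimal period as soon as
\[
\gamma\geq q\,\min\{14,\ 1+4\log(1/d)\}.
\]
For instance, if $0.61\leq d<1$, which covers the three survival fractions used in \cite{PD}, then $\gamma\geq3q$ is enough.

\section{Discussion}\label{discussion}
For cooperative systems, convexity in the period needs no symmetry on the time scale set by the fastest loss rate. For an irreducible cooperative system, symmetrizability is necessary for log-convexity over all periods and controls, and also for period-convexity when $s(A)=0$. When $s(A)\neq0$ it is no longer necessary, and the period-convex matrices contain open sets in every dimension. By the block decomposition, our criteria can be combined with that of \cite{PD}, one diagonal block at a time.

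Several questions remain. The best constant in Theorem \ref{main} lies between $1/4$ and $5\pi/(3\sqrt3)$, and we have not determined it. The neighborhood in Theorem \ref{robust} is not explicit, and we do not describe all period-convex matrices with $s(A)\neq0$. For the new irreducible matrices with $s(A)\neq0$ we prove strict convexity, which suffices for Theorem \ref{control}. We do not prove the strong convexity that \cite{PD} obtains in the non-singular symmetrizable case.

\section*{Appendix}
Here we prove Proposition \ref{variance}. We bound $\Var Y$ from below by a sum of contributions from single stages. This is a bound of Cram\'er--Rao type, in the spirit of the uncertainty relations for jump processes \cite{garrahan,kur,barato}. Each contribution may fall short of the squared mean duration of its stage. We then show that the total shortfall is covered by the deviations of these durations from $X$.

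Integrals without limits are over $[0,1]$, and $\osc\phi=\sup\phi-\inf\phi$. Let $z$ be the total mass of (\ref{chain}), and put $w_i=1/(\e^{\lambda_i}-1)$. Summing the $i$th factor of (\ref{chain}) over $n_i$ gives $w_i+\one\{t_i>t_{i-1}\}$. Define positive functions on $[0,1]$ by $f_0=1$, $u_{L+1}=1/z$ and
\[
f_i(x)=w_i\int f_{i-1}+\int_0^xf_{i-1},\qquad u_i(x)=w_i\int u_{i+1}+\int_x^1u_{i+1}\qquad(1\leq i\leq L).
\]
Then
\begin{equation}\label{ode}
f_i'=f_{i-1},\qquad u_i'=-u_{i+1},\qquad f_i(1)=\e^{\lambda_i}f_i(0),\qquad u_i(1)=\e^{-\lambda_i}u_i(0).
\end{equation}
The density of $t_i$ is $\alpha_i=f_iu_{i+1}$, and the density of $(t_{i-1},n_i,t_i)$ at $(x,n,t)$ is
\begin{equation}\label{triple}
f_{i-1}(x)\,\e^{-\lambda_in}\,\one\{n+t>x\}\,u_{i+1}(t).
\end{equation}
Given $t_{i-1}$ and $t_i$, the variable $n_i-\one\{t_i<t_{i-1}\}$ is geometric, with mean $w_i$ and variance $w_i(1+w_i)$. For $1\leq i\leq L$ we set
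\[
\mu_i=f_iu_i,\qquad M_i=\int\mu_i,\qquad c_i=\int\frac{\alpha_i}{\mu_i^2}.
\]
By (\ref{ode}), $\mu_i'=\alpha_{i-1}-\alpha_i$.

\begin{lemma}\label{means}
We have $\mu_i\geq w_i$, $M_i\leq w_i+\frac12$ and $\sum_iM_i\geq\E Y-1$.
\end{lemma}

\begin{proof}
By (\ref{triple}), $\E n_i=w_i(1+w_i)\int f_{i-1}\int u_{i+1}=\mu_i(0)$. Also $\E n_i=w_i+\Prob(t_i<t_{i-1})$. Therefore
\[
\mu_i(x)=w_i+\Prob(t_i<t_{i-1})+\Prob(t_{i-1}\leq x)-\Prob(t_i\leq x)\geq w_i .
\]
Integration gives $M_i=\E(n_i+t_i-t_{i-1})$, and summing over $i$ proves the last claim. It also gives $M_i=w_i+\E\beta$, where $\beta=\one\{t_i<t_{i-1}\}+t_i-t_{i-1}$.

By induction, $f_{i-1}(x)$ is a polynomial in $x$ and $u_{i+1}(t)$ is a polynomial in $1-t$, both with non-negative coefficients. So the law of $(t_{i-1},t_i)$ is a mixture of laws of two types, indexed by integers $a,b\geq1$.

In the first type the density is proportional to $x^{a-1}(1-t)^{b-1}\one\{x<t\}$. This is a Dirichlet law, and $\E\beta=1/(a+b+1)<\frac12$. In the second type it is proportional to $x^{a-1}(1-t)^{b-1}$. Then $t_{i-1}$ is distributed as the maximum of $a$ independent uniform variables, and $t_i$ as the minimum of $b$ others, so
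\[
\E\beta=\frac1{a+1}+\frac1{b+1}-\binom{a+b}a^{-1}.
\]
By symmetry assume $a\leq b$. For $a=1$ this equals $\frac12$. For $a=2$ it equals $\frac13+\frac b{(b+1)(b+2)}$, which is at most $\frac12$ because $(b-1)(b-2)\geq0$. For $a\geq3$ it is less than $\frac12$.
\end{proof}

\begin{lemma}\label{bessel}
We have $\Var Y\geq\sum_i1/c_i$ and $1/c_i\geq w_i(1+w_i)$.
\end{lemma}

\begin{proof}
Fix $i$. Extend $f=f_i$ and $u=u_i$ to the real line by $f(x+1)=\e^{\lambda_i}f(x)$ and $u(x+1)=\e^{-\lambda_i}u(x)$. By (\ref{ode}) these are continuous and piecewise smooth, and $\mu=fu$ has period one. Let $C(x)=\int_0^x-u'/(fu^2)$, so that $C(x+1)=C(x)+c_i$. Define
\begin{equation}\label{score}
\psi_i=c_in_i+C(t_i)-C(t_{i-1})-1/\mu(t_i).
\end{equation}

Given $t_{i-1}=x$, the variable $y=n_i+t_i$ has density $-u'(y)/u(x)$ on $(x,\infty)$. Put $\Gamma(y)=C(y)-C(x)$, so that $\psi_i=\Gamma(y)-1/\mu(y)$. Differentiating in $y$ gives
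\[
(u\Gamma)'=u'\psi_i,\qquad (u\Gamma^2)'=u'(\psi_i^2-\mu^{-2}).
\]
Both $u\Gamma$ and $u\Gamma^2$ vanish at $x$ and at $+\infty$. Hence $\E(\psi_i\mid t_{i-1})=0$ and $\E\psi_i^2=\E\,\mu(t_i)^{-2}=c_i$.

Given $t_i=t$, the variable $y=t_{i-1}-n_i$ has density $f'(y)/f(t)$ on $(-\infty,t)$, and $\psi_i=C(t)-C(y)-1/\mu(t)$. Differentiating in $y$ now gives
\[
(f\psi_i+1/u)'=f'\psi_i .
\]
The function $f\psi_i+1/u$ vanishes at $t$ and at $-\infty$. Hence $\E(\psi_i\mid t_i)=0$ as well.

Multiplying (\ref{score}) by $\psi_i$ and taking expectations gives $c_i=c_i\E(\psi_in_i)$, so $\E(\psi_in_i)=1$. The density (\ref{chain}) is a product over consecutive stages. Therefore $\psi_i$ has mean zero given all of $t_0,n_1,\dots,n_{i-1},t_{i-1}$, and also given all of $t_i,n_{i+1},\dots,n_L,t_L$. It follows that $\E(\psi_i\psi_j)=\E(\psi_in_j)=0$ for $j\neq i$. Thus the $\psi_i$ are centered and orthogonal, and $\E(\psi_iY)=1$. Bessel's inequality proves the first claim. The second follows from
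\[
c_i=\E\psi_i^2\geq\E\Var(\psi_i\mid t_{i-1},t_i)=c_i^2w_i(1+w_i).\qedhere
\]
\end{proof}

We need two elementary estimates. Let $\phi$ be continuous on $[0,1]$, with mean $\bar\phi$, minimum $a$ and maximum $b>a$. For bounded $\chi$,
\begin{equation}\label{elementary}
\left|\int(\phi-\bar\phi)\chi\right|\leq\osc\chi\int(\phi-\bar\phi)_+,\qquad
\int(\phi-\bar\phi)_+\leq\frac{(b-\bar\phi)(\bar\phi-a)}{b-a}\leq\frac{b-a}4 .
\end{equation}
The first holds because the positive and negative parts of $\phi-\bar\phi$ have equal integrals. The second follows by bounding $x\mapsto(x-\bar\phi)_+$ by its chord on $[a,b]$.

Put $\varepsilon_i=\int(\alpha_i-1)_+$, and apply the second estimate to $\phi=\alpha_i$. Since $(b-1)(1-a)\leq(\sqrt b-\sqrt a)^2$, we get $\varepsilon_i\leq\tanh(\frac14\log(b/a))$, and so
\begin{equation}\label{tv}
4\varepsilon_i\leq\osc\log\alpha_i .
\end{equation}
This also holds if $\alpha_i$ is constant.

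\begin{lemma}\label{shortfall}
The shortfall $\Lambda_i=M_i^2-1/c_i$ satisfies
\[
\Lambda_i\leq\tfrac14\qquad\text{and}\qquad\Lambda_i\leq(M_i+2)(\varepsilon_{i-1}^2+\varepsilon_i^2).
\]
Moreover, $\osc\mu_i\leq\varepsilon_{i-1}+\varepsilon_i$.
\end{lemma}

\begin{proof}
By Lemmas \ref{means} and \ref{bessel}, $1/c_i\geq(w_i+\frac12)^2-\frac14\geq M_i^2-\frac14$.

Let $H_i(x)=\int_0^x(\alpha_i-1)$. Then $H_i(0)=H_i(1)=0$, $\osc H_i\leq\varepsilon_i$ and $\mu_i=\mu_i(0)+H_{i-1}-H_i$. This gives the bound on $\osc\mu_i$. Since $\int H_i'H_i=0$, it also gives
\[
\left|\int\alpha_i\mu_i-M_i\right|=\left|\int(\alpha_i-1)H_{i-1}\right|\leq\varepsilon_{i-1}\varepsilon_i .
\]
Let $a$ and $b$ be the minimum and maximum of $\mu_i$. From $(\mu_i^2-a^2)(b^2-\mu_i^2)\geq0$ we get $\mu_i^2\leq a^2+b^2-a^2b^2/\mu_i^2$. As in the Shisha--Mond inequality \cite{shisha}, it follows that
\[
\int\alpha_i\mu_i^2\leq a^2+b^2-a^2b^2c_i\leq(b-a)^2+1/c_i .
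\]
On the other hand, $\mu_i^2\geq2M_i\mu_i-M_i^2$ gives $\int\alpha_i\mu_i^2\geq M_i^2-2M_i\varepsilon_{i-1}\varepsilon_i$. Hence
\[
\Lambda_i\leq2M_i\varepsilon_{i-1}\varepsilon_i+(\varepsilon_{i-1}+\varepsilon_i)^2\leq(M_i+2)(\varepsilon_{i-1}^2+\varepsilon_i^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{variance}]
Put $\delta_i=M_i-X$. By Lemmas \ref{means} and \ref{bessel},
\[
\Var Y\geq\sum_i(M_i^2-\Lambda_i)\geq2X(\E Y-1)-LX^2+\sum_i(\delta_i^2-\Lambda_i).
\]
Since $\Lambda_i\leq\frac14$, this proves the case $\kappa=\frac14$. For $X\geq\frac{13}4$ we must show that
\begin{equation}\label{goal}
\sum_i(\delta_i^2-\Lambda_i)\geq-2 .
\end{equation}
Put $\omega=X-\frac74\geq\frac32$. Call an index $i\in\{1,\dots,L\}$ good if $|\delta_i|\leq\frac54$, and bad otherwise. For a good index, Lemma \ref{means} gives
\begin{equation}\label{good}
\omega+\tfrac12\leq M_i\leq\omega+3,\qquad\mu_i\geq w_i\geq\omega,
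\end{equation}
and hence
\[
\lambda_i^2\leq4\sinh^2(\lambda_i/2)=\frac1{w_i(1+w_i)}\leq\frac1{\omega(\omega+1)} .
\]
\begin{itemize}
\item Suppose that $i$ and $i+1$ are both good. By (\ref{ode}),
\[
(\log\alpha_i)'=\frac{f_i'}{f_i}+\frac{u_{i+1}'}{u_{i+1}}=\frac{\alpha_{i-1}}{\mu_i}-\frac{\alpha_{i+1}}{\mu_{i+1}} .
\]
The last two quotients are positive, with integrals $\lambda_i$ and $\lambda_{i+1}$. So $\osc\log\alpha_i\leq\max\{\lambda_i,\lambda_{i+1}\}$, and (\ref{tv}) gives
\begin{equation}\label{crude}
\varepsilon_i^2\leq\frac1{16\,\omega(\omega+1)} .
\end{equation}
For a second bound, let $j$ be good, let $0\leq k\leq L$, and let $I\subset[0,1]$ be an interval. By (\ref{elementary}), (\ref{good}) and Lemma \ref{shortfall},
\begin{align*}
\left|\int_I\frac{\alpha_k}{\mu_j}-\frac{|I|}{M_j}\right|
&\leq\left|\int_I\frac{\alpha_k-1}{\mu_j}\right|+\left|\int_I\frac{\mu_j-M_j}{\mu_jM_j}\right|\\
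&\leq\frac{\varepsilon_k}\omega+\frac{\osc\mu_j}{4\omega(\omega+\frac12)}\leq\frac23\varepsilon_k+\frac1{12}(\varepsilon_{j-1}+\varepsilon_j).
\end{align*}
Use this with $(j,k)=(i,i-1)$ and $(j,k)=(i+1,i+1)$ to bound $|\int_I(\log\alpha_i)'|$. Then (\ref{tv}) yields
\[
\varepsilon_i\leq\frac3{16}(\varepsilon_{i-1}+\varepsilon_{i+1})+\frac1{24}\varepsilon_i+\frac{|\delta_i-\delta_{i+1}|}{4(\omega+\frac12)^2}.
\]
Convexity of the square, with weights $\frac3{16},\frac3{16},\frac1{24},\frac7{12}$, gives
\begin{equation}\label{fine}
\varepsilon_i^2\leq\frac3{16}(\varepsilon_{i-1}^2+\varepsilon_{i+1}^2)+\frac1{24}\varepsilon_i^2+\frac{3(\delta_i-\delta_{i+1})^2}{28(\omega+\frac12)^4}.
\end{equation}

\item Let $\{a,\dots,b\}$ be a maximal run of consecutive good indices, and put $Q=\sum_{i=a}^b\delta_i^2$. We claim that
\begin{equation}\label{run}
\sum_{i=a}^b\Lambda_i\leq Q+\frac{87}{70}.
\end{equation}
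For $b\leq a+1$ this follows from $\Lambda_i\leq\frac14$. Otherwise let $\mathcal E=\sum_{i=a}^{b-1}\varepsilon_i^2$. Apply (\ref{crude}) for $i=a$ and $i=b-1$, and (\ref{fine}) for the indices between them. This gives
\[
\mathcal E\leq\frac1{8\,\omega(\omega+1)}+\frac5{12}\mathcal E+\frac{3Q}{7(\omega+\frac12)^4},
\]
so that
\[
\mathcal E\leq\frac3{14\,\omega(\omega+1)}+\frac{36\,Q}{49(\omega+\frac12)^4}.
\]
By Lemma \ref{shortfall} and (\ref{good}), $\sum_{a<i<b}\Lambda_i\leq(2\omega+10)\mathcal E$. Both $(2\omega+10)/(\omega(\omega+1))$ and $(2\omega+10)/(\omega+\frac12)^4$ decrease in $\omega$. Evaluating them at $\omega=\frac32$, we find
\[
\sum_{a<i<b}\Lambda_i\leq\frac{26}{35}+\frac{117}{196}Q .
\]
Adding $\Lambda_a+\Lambda_b\leq\frac12$ proves (\ref{run}).

\item Each bad index satisfies $\delta_i^2-\Lambda_i\geq\frac{25}{16}-\frac14=\frac{21}{16}$. If there are $K$ bad indices, there are at most $K+1$ runs. Since $\frac{21}{16}>\frac{87}{70}$,
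\[
\sum_i(\delta_i^2-\Lambda_i)\geq\frac{21}{16}K-\frac{87}{70}(K+1)\geq-2 .
\]
This is (\ref{goal}).\qedhere
\end{itemize}
\end{proof}

\end{document}
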